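# Knapsack facets with small denominators close the worst case gap slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chopra, Shim and Steffy observed that the $1/k$-facets with small $k$ absorb most shots at the master knapsack polytope. They proposed to separate valid $1/k$-inequalities, which need not be facets. We determine how much either family gains in the worst case, over all orders of the problem and all non-negative objectives, as $k$ grows.

The valid $1/k$-inequalities leave a gap of $1+(1+o(1))/\sqrt k$. All the $1/d$-facets with $d\le k$ together leave a gap of $1+(\log k)^{-1+o(1)}$. Thus a gap of $1+\varepsilon$ is guaranteed by valid inequalities with one denominator of order $\varepsilon^{-2}$, whereas facets need denominators as large as $\exp(\varepsilon^{-1+o(1)})$. The lower bound comes from a fractional point that no facet can cut off unless its denominator is exponentially large.

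## 1 Introduction

For $n\ge 3$ and a row vector $v\ge 0$, the *master knapsack problem* $K(n)$ is

$$\max\Big\{vt:\ \sum_{i=1}^n it_i=n,\ t\ge 0,\ t\text{ integer}\Big\}.\tag{1}$$

Let $P(K(n))$ be the convex hull of its solutions, and write its equation as $lin(n)\cdot t=1$, where $lin(n)=(1/n,\dots,n/n)$. This polytope is described by the equation, non-negativity and the *knapsack facets* $\xi t\le 1$, normalized so that $\xi_1=0$ and $\xi_n=1$.

We use the terminology of Chopra, Shim and Steffy [4]. A *$1/k$-inequality* has a non-decreasing coefficient vector with $\xi_i+\xi_{n-i}=1$ and

$$\xi_i\in\{0,1/k,\dots,k/k\}\cup\{1/2\}.\tag{2}$$

A knapsack facet is a *$1/k$-facet* when $k$ is the least integer for which (2) holds.

In the shooting experiment of [4], with $n\le150$, the $1/k$-facets with $k$ dividing 6 or 8 take more than 75% of the hits. These facets are characterized in [5]. Shim, Chopra and Cao [11] measure the loss caused by deleting $1/k$-facets from the full description, and find it largest for small $k$. We ask how good a relaxation remains when the facets with small $k$ are the only ones kept.

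Start from $\{t\ge0: lin(n)\cdot t=1\}$. Let $F_k(n)$ be obtained by adding all $1/d$-facets with $d\le k$, and let $I_k(n)$ be obtained by adding all valid $1/k$-inequalities. In the spirit of Goemans [10], we measure a relaxation $R$ by

$$\operatorname{gap}(R)=\sup_{v\ge0,\ v\ne0}\ \frac{\max\{vt:t\in R\}}{\max\{vt:t\in P(K(n))\}}.\tag{3}$$

We prove that

$$\sup_n\ \operatorname{gap}(I_k(n))=1+k^{-1/2}+O(k^{-3/4}),\tag{4}$$

and that, for absolute constants $C_1,C_2>0$ and all sufficiently large $k$,

$$1+\frac{C_1}{\log k\,(\log\log k)^3}\ \le\ \sup_n\ \operatorname{gap}(F_k(n))\ \le\ 1+\frac{C_2(\log\log k)^2}{\log k}.\tag{5}$$

The lower bound in (5) is the main result. It already holds for $n=k^{1+o(1)}$. Together with (4), it shows that admitting inequalities that are not facets, as is done in [4], saves an exponential in the denominator.

The closest approximation result we know is that of Faenza and Sanità [7]. They approximate every down-monotone polytope in $\mathbb R^n$ within $1+\varepsilon$ by valid inequalities with integer coefficients of size $O(n/\varepsilon)$. That bound depends on the dimension and does not concern facets. We know of no earlier estimate of the gap in (5).

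Section 2 recalls the description of the knapsack facets. Section 3 proves (4), and Section 4 proves the upper bound in (5). Both adapt familiar rounding arguments. The construction for the lower bound occupies Section 5. Section 6 gives some consequences, and Section 7 concludes.

## 2 Characterization of the knapsack facets

Let $S(n)$ be the set of vectors $\xi$ satisfying

$$\xi_1=0,\qquad \xi_n=1,\qquad \xi_i+\xi_{n-i}=1\ \ (1\le i<n),\qquad \xi_i+\xi_j\le\xi_{i+j}\ \ (i+j<n).\tag{6}$$

**Theorem 2.1 (Aráoz [1], Hunsaker; see [4, Theorem 2.1])** *Every $\xi\in S(n)$ gives a valid inequality $\xi t\le1$ for $P(K(n))$. The knapsack facets are exactly the extreme points of $S(n)$.*

Every $\xi\in S(n)$ is non-decreasing. A *packing* is an integer vector $u\ge0$ with $\sum iu_i\le n$, which we also view as a multiset of indices. Since $\xi_1=0$, every packing satisfies $\xi u\le1$.

Given the equations in (6), its inequalities say that $\xi_i+\xi_j+\xi_l\le1$ whenever $i+j+l=n$. They can therefore be replaced by

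$$\xi_i+\xi_j\le\xi_{i+j}\quad\text{for } i+j\le n/2,\tag{7}$$

$$\xi_i+\xi_j+\xi_l\le1\quad\text{for } i+j+l=n,\quad i,j,l\le n/2.\tag{8}$$

The next lemma is the usual symmetrization of a dual-feasible function; see [6].

**Lemma 2.2** *Let $\phi\ge0$ be superadditive on $\{0,\dots,n\}$, with $\phi(0)=\phi(1)=0$ and $\phi(n)\le1$. Let $\bar\phi_i$ equal $\phi(i)$ for $i<n/2$, $1/2$ for $i=n/2$, and $1-\phi(n-i)$ for $i>n/2$. Then $\bar\phi\in S(n)$ and $\bar\phi\ge\phi$.*

**Proof.** Since $\phi(i)+\phi(n-i)\le1$, we have $\bar\phi\ge\phi$, and (7) follows. An instance of (8) with an index $n/2$ is an instance of (7). The other instances follow from superadditivity and $\phi(n)\le1$. □

The following duality argument also underlies [4, Lemma 5.1].

**Lemma 2.3** *Let $R$ be $F_k(n)$ or $I_k(n)$, and let $\lambda\ge1$. If $\xi t\le\lambda$ for all $\xi\in S(n)$ and $t\in R$, then $\operatorname{gap}(R)\le\lambda$.*

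**Proof.** Let $\xi^1,\xi^2,\dots$ be the knapsack facets. By duality, $v\le x_0\,lin(n)+\sum_{i\ge1}x_i\xi^i$, where $x_i\ge0$ for $i\ge1$ and $\sum_{i\ge0}x_i$ is the optimum of (1). The first coordinate gives $x_0\ge0$. Hence $vt\le\lambda\sum_{i\ge0}x_i$ on $R$. □

## 3 Worst case analysis of $1/k$-inequalities

### 3.1 Removal of the small indices

We handle the small indices by the greedy filling argument from bin packing [9].

**Lemma 3.1** *Let $t\ge0$ satisfy $lin(n)\cdot t=1$, let $0<\varepsilon<1$, and let $\lambda\ge1/(1-\varepsilon)$. Obtain $t'$ from $t$ by setting to zero the entries with $i\le\varepsilon n$. If $\xi t'\le\lambda$ for all $\xi\in S(n)$, then $\xi t\le\lambda$ for all $\xi\in S(n)$.*

**Proof.** We may assume $\varepsilon n\ge1$. Raise the first entry of $t'/\lambda$ until the knapsack equation holds. The resulting point satisfies all facets, so $t'/\lambda$ is a convex combination of packings.

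Fix $\xi\in S(n)$ and let $s=\max_{i\le\varepsilon n}n\xi_i/i$. Any packing $u$ can be filled with copies of a maximizing index until less than $\varepsilon n$ of the capacity is unused. Thus

$$\xi u+s\,(1-\varepsilon-lin(n)\cdot u)\le1.$$

The same inequality holds for $u=t'/\lambda$. Therefore

$$\xi t\le\xi t'+s\,(1-lin(n)\cdot t')\le\lambda+s\,(1-\lambda(1-\varepsilon))\le\lambda.\qquad\square$$

### 3.2 The gap of the $1/k$-inequalities

**Theorem 3.2** *For all $k\ge2$ and all $n$, we have $\operatorname{gap}(I_k(n))\le1+1/(\sqrt k-1)$. Moreover, $\sup_n\operatorname{gap}(I_k(n))\ge1+k^{-1/2}-O(k^{-3/4})$.*

**Proof.** Given $\xi\in S(n)$, apply Lemma 2.2 to $\phi(i)=\lfloor k\xi_i\rfloor/k$, a rounding of the kind used by Fekete and Schepers [8]. We obtain a valid $1/k$-inequality with

$$\bar\phi_i\ge\xi_i-1/k\quad\text{for all }i.\tag{9}$$

Take $t\in I_k(n)$ and $\varepsilon=k^{-1/2}$. Since $\sum t'_i\le1/\varepsilon$,

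$$\xi t'\le1+\frac1{k\varepsilon}=1+\varepsilon\le\frac1{1-\varepsilon}.$$

Lemmas 3.1 and 2.3 give the upper bound.

For the lower bound, let $k\ge5$, $p_0=\lceil\sqrt k\rceil$ and $h=\lceil2\sqrt{p_0}\rceil$. Then

$$\frac k{p_0}-\frac k{p_0+h}\le h-\frac{h^2}{p_0+h}\le h-1.$$

So some integer $p$ with $p_0\le p<p_0+h$ has $\lfloor k/p\rfloor=\lfloor k/(p+1)\rfloor$.

Let $n=(p+1)a-1$. The integer maximum of $t_a$ is $p$. A valid $1/k$-inequality has $\xi_a\le1/p<1/2$, and hence $\xi_a\le\lfloor k/p\rfloor/k\le1/(p+1)$. The point whose only non-zero entry is $t_a=n/a$ therefore lies in $I_k(n)$. As $a\to\infty$, the ratio $n/(ap)$ tends to $1+1/p$, and $p=\sqrt k+O(k^{1/4})$. □

## 4 Facets lifted from sub-problems

For $L\subseteq\{2,\dots,n\}$, let $P_L\subseteq\mathbb R^L$ be the convex hull of the packings supported on $L$. It is full dimensional and down-monotone. Its facets other than non-negativity thus have the form $wu\le1$ with $w\ge0$.

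**Lemma 4.1** *Suppose that every index in $L$ exceeds $\varepsilon n$. Then each facet $wu\le1$ of $P_L$ is the restriction to $L$ of a $1/d$-facet with $d\le\varepsilon^{-|L|}$.*

**Proof.** Choose $|L|$ linearly independent packings with $wu=1$. Each has at most $1/\varepsilon$ items. By Cramer's rule and Hadamard's inequality, the entries of $w$ have a common denominator of at most $\varepsilon^{-|L|}$.

Let $\phi(i)$ be the maximum of $wu$ over the packings on $L$ of total size at most $i$. Lemma 2.2 applies, and $\bar\phi$ satisfies (2) with this denominator.

Suppose that $\bar\phi$ is the midpoint of $\eta,\eta'\in S(n)$. Each chosen packing has $\bar\phi u\ge wu=1$, so $\eta u=\eta'u=1$. Hence $\eta$ and $\eta'$ agree with $w$ on $L$, and superadditivity gives $\eta,\eta'\ge\phi$. It follows that both agree with $\bar\phi$ below $n/2$, and so everywhere. Thus $\bar\phi$ is an extreme point that restricts to $w$. □

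**Theorem 4.2** *As $k\to\infty$, we have $\operatorname{gap}(F_k(n))\le1+O\big((\log\log k)^2/\log k\big)$, uniformly in $n$.*

**Proof.** Let $t\in F_k(n)$, $\xi\in S(n)$ and $0<\varepsilon\le1/2$. Group the indices with $i>\varepsilon n$ and $\xi_i\ge\varepsilon^2$ by the value of $\lfloor\log_{1+\varepsilon}(1/\xi_i)\rfloor$. There are $O(\varepsilon^{-1}\log(1/\varepsilon))$ groups. Let $L$ consist of the smallest index of each group. Define $\tilde t\in\mathbb R^L$ by moving the mass of $t$ in each group to that index.

Taking $\varepsilon$ to be a sufficiently large constant times $(\log\log k)^2/\log k$ ensures $\varepsilon^{-|L|}\le k$. Knapsack facets are non-decreasing, so $\tilde t$ satisfies every knapsack facet that $t$ satisfies. By Lemma 4.1, $\tilde t\in P_L$, and so $\xi\tilde t\le1$. With $t'$ as in Lemma 3.1,

$$\xi t'\le(1+\varepsilon)\,\xi\tilde t+\varepsilon^2\sum_i t'_i\le1+2\varepsilon.$$

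Lemmas 3.1 and 2.3 complete the proof. □

## 5 Worst case analysis of $1/k$-facets

We construct a valid inequality $\xi$ whose coefficients record many vertices of one small linear system, two vertices for each prime in an interval. We then find a point that can be cut off only by inequalities close to $\xi$. A facet close to $\xi$ with denominator at most $k$ must reproduce most of these vertices exactly, up to a common perturbation of the right-hand sides. Comparing the two vertices of each prime shows that too many primes divide one positive integer below $2k$.

Throughout this section $k$ is large, and all implied constants are absolute. Let $M=2^{N-3}$ be the power of two with $2\ln k\le M<4\ln k$. Let $\mathcal P$ be the set of primes in $(5M,7M)$, and put

$$m=2|\mathcal P|,\qquad\delta=\frac1{200M}.$$

Then $m\le2M$, so $m\delta\le1/100$. By the prime number theorem, $|\mathcal P|\sim2M/\ln M$.

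### 5.1 A system with a chain of vertices

Take the $4N-2$ variables

$$y;\quad f_1,\dots,f_{N-1};\quad s_2,\dots,s_N;\quad x_2,\dots,x_{N-1};\quad w_3,\dots,w_{N-1};\quad q_1,\dots,q_4,$$

and the following inequalities, which we call *rows*:

$$2f_1\le y,\qquad y+f_{i-1}\le s_i\ \ (2\le i\le N),\qquad 2f_i\le s_i\ \ (2\le i<N),\tag{10}$$

$$x_{i-1}+w_i\le s_i\ \ (3\le i<N),\qquad 2x_{N-1}\le s_N,\tag{11}$$

$$2q_1\le y+1,\qquad 2q_2\le q_1,\qquad 2q_3\le f_1+1,\qquad 2x_2\le q_4,\tag{12}$$

$$x_{i-1}\le x_i,\qquad w_i\le x_i\qquad(3\le i<N),\tag{13}$$

$$q_2\le q_4,\qquad q_4\le q_3.\tag{14}$$

Rows (11) and (13) repeatedly fold an interval in half. Obtaining exponentially many vertices by folding is an idea of Ben-Tal and Nemirovski [3]. We write row $r$ as $A_rz\le\kappa_r$, where $z$ is the vector of all variables and $\kappa_r\in\{0,1\}$.

For $p\in\mathcal P$ and $\mu\in\{1,2\}$, define the point $z(p,\mu)$ by

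$$y=\frac{\mu M}p,\qquad f_i=(1-2^{-i})y,\qquad s_i=2(1-2^{-i})y,$$

$$x_2=\frac{y+\mu}8,\qquad w_i=2f_i-x_{i-1},\qquad x_i=\max\{x_{i-1},w_i\},$$

$$q_1=\frac{y+1}2,\qquad q_2=\frac{y+1}4,\qquad q_3=\frac{y+2}4,\qquad q_4=\frac{y+\mu}4.$$

List these points as $z^1,\dots,z^m$ in increasing order of $y$. Let $B_j$ be the set of rows tight at $z^j$.

**Lemma 5.1** *The following statements hold.*

1. *Each $z^j$ satisfies all rows, $|B_j|=4N-2$, and the rows outside $B_j$ have slack at least $\delta$.*
2. *All coordinates lie in $[1/14,4/5]$, and each increases by at least $\delta$ from $z^j$ to $z^{j+1}$.*
3. *Every vector $g$ satisfies $\|g\|_\infty=O\big(\sum_{r\in B_j}|A_rg|\big)$. In particular, the rows in $B_j$ form a non-singular matrix.*
4. *Let $\theta=(\theta_r)$ be any right-hand sides. For $z^j=z(p,\mu)$, let $y^\theta(p,\mu)$ be the $y$-coordinate of the solution of $A_rz=\theta_r$, $r\in B_j$. There is an integer combination $\nu$ of the $\theta_r$, independent of $p$, such that*
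$$y^\theta(p,2)-y^\theta(p,1)=M\nu/p.$$

**Proof.** *Statement 1.* The number $x_2=(M+p)2^{-N}y$ is an odd multiple of $2^{-N}y$ in the interval $(f_2,y)$. Each $f_i$ is an even multiple of $2^{-N}y$, and for $i\ge2$ it is the midpoint of $(f_{i-1},y)$. By induction, $w_i$ and $x_i$ are odd multiples, with $w_i\in(f_{i-1},y)$ and $x_i\in(f_i,y)$. In particular, $x_{N-1}=(1-2^{-N})y$.

So all of (10)–(12) are tight. In each pair of (13), one row is tight and the other has slack $2|x_{i-1}-f_i|\ge2^{1-N}y>1/(28M)$. In (14), one row is tight and the other has slack $1/4$. This makes $4N-2$ tight rows.

*Statement 2.* The bounds follow from $y\in(\mu/7,\mu/5)$ and $x_i,w_i\in(3y/4,y)$.

For fixed $\mu$, the defining formulas make every coordinate a continuous piecewise linear function of $y$ with slopes at least $1/8$. For $x_i$ and $w_i$ this follows by induction. Indeed, the interval $[1/8,\ 2(1-2^{-i})-1/8]$ grows with $i$, and if it contains the slopes of $x_{i-1}$, then it contains those of $2f_i-x_{i-1}$. Consecutive values of $y$ differ by more than $1/(25M)$, which gives the claim for fixed $\mu$.

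When $\mu$ changes, $y$ passes from below $1/5$ to above $2/7$. Then $x_i$ and $w_i$ pass from below $1/5$ to above $3/14$, and every other coordinate grows by at least a quarter of the increase in $y$. All these increases exceed $1/70>\delta$.

*Statement 3.* Let $E=\sum_{r\in B_j}|A_rg|$, and let $E'$ be the part of this sum coming from (10), (11) and (13). These rows are homogeneous and involve only $y,f,s,x,w$. On these variables put $g'=g-(g_y/z^j_y)z^j$. Then $g'_y=0$, and $g'$ has the same residuals $A_rg$ as $g$ in the rows counted by $E'$.

By (10), $2g'_{f_1}$ is a residual and $2g'_{f_i}-g'_{f_{i-1}}$ is a difference of two residuals. Hence $\sum_i|g'_{f_i}|\le E'$ and $\sum_i|g'_{s_i}|\le2E'$. The last row of (11) gives $g'_{x_{N-1}}=O(E')$. Up to the residuals of step $i$ in (11) and (13), $g'_{x_{i-1}}$ equals either $g'_{x_i}$ or $g'_{s_i}-g'_{x_i}$. Working downwards in $i$, and then using (11) for the $w_i$, we get $\|g'\|_\infty=O(E')$. Also,

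$$8g_{x_2}-g_y=(p/M)\,g_y+8g'_{x_2}.\tag{15}$$

The form $8x_2-y$ is an integer combination of tight rows. For $\mu=1$ and $\mu=2$, respectively,

$$\begin{aligned}8x_2-y&=4(2x_2-q_4)-4(q_2-q_4)+2(2q_2-q_1)+(2q_1-y),\\ 8x_2-y&=4(2x_2-q_4)+4(q_4-q_3)+2(2q_3-f_1)+(2f_1-y).\end{aligned}\tag{16}$$

Thus the left side of (15) is $O(E)$, and so is $g_y$. This bounds $g$ on $y,f,s,x,w$, and (12) bounds the remaining entries.

*Statement 4.* The points $z(p,1)$ and $z(p,2)$ are proportional on $y,f,s,x,w$. They therefore have the same tight rows in (10), (11) and (13). Let $g$ be the solution for $\mu=2$ minus the solution for $\mu=1$. It has $E'=0$, so $g'=0$. By (16), $\nu=8g_{x_2}-g_y$ is an integer combination of the $\theta_r$ that does not depend on $p$. Now apply (15). □

### 5.2 Embedding the chain in a valid inequality

Write every row $r$ in the form

$$z_a+z_b\le z_c+\kappa,$$

where $a=b$ is allowed. In each row of (13) and (14), $b$ is a new *dummy* symbol whose value is always 0. Below, $a,b,c,\kappa$ refer to the row $r$ under discussion.

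Define weights $\sigma$ by the following table.

| symbol | dummies | $x_i,w_i$ | $q_2,q_3,q_4$ | $q_1,f_i$ | $y$ | $s_i$ |
|---|---|---|---|---|---|---|
| $\sigma$ | 0 | 1 | 2 | 4 | 8 | 12 |

Every row has $\sigma_a+\sigma_b\le\sigma_c$. If $b$ is a dummy, then equality holds and $\kappa=0$.

**Lemma 5.2** *There are a positive multiple $H=O(N^2)$ of 80 and multiples $T_\alpha\in[1.45H,1.55H]$ of 4, one for each variable or dummy $\alpha$, with the following properties. Put $U_r=T_a+T_b$ and $T_r=U_r-T_c$. The numbers $T_\alpha,T_r$ are all distinct, and so are the $U_r$. Moreover, $U_r$ is a sum of two of the numbers $T_\alpha,T_{r'}$, with repetition allowed, only as $T_a+T_b$ and as $T_c+T_r$.*

**Proof.** First regard the $T_\alpha$ as indeterminates. Every row has $c\notin\{a,b\}$, and different rows have different pairs $\{a,b\}$. This gives distinctness. It also shows that $T_\alpha+T_{r'}=U_r$ forces $r'=r$ and $\alpha=c$. An identity $T_{r'}+T_{r''}=U_r$ would require each of $r',r''$ to have its right-hand variable on the left of the other. No such rows occur in (10)–(14).

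It remains to avoid the zeros of certain non-zero linear forms, each with coefficient sum zero. None of them involves $T_y$ alone. Every symbol other than $y$ occurs in $O(1)$ rows, and hence in $O(N^2)$ forms. Fix $T_y$ first, and then the other $T_\alpha$ one at a time. Each choice must avoid $O(N^2)$ values, which is possible with $H=O(N^2)$. □

Let $\Lambda=13^{m+2}$, and let $n$ be any multiple of 6 with

$$n\ge n_0(k):=48kH\Lambda.$$

Since $m=O(\log k/\log\log k)$, we have $n_0(k)=k^{1+o(1)}$.

We single out some indices, called *marks*. Each has a tag, an offset and an excess.

| mark | tag | offset | excess |
|---|---|---|---|
| core mark, for each integer $T\in[-H,H]$ | $T$ | $0$ | $0$ |
| top mark | $2H$ | $0$ | $0$ |
| dummy mark $[b]$ | $T_b$ | $0$ | $0$ |
| anchor $[r]$, for each row | $T_r$ | $\kappa$ | $\kappa$ |
| variable mark $[\alpha,j]$, $1\le j\le m$ | $T_\alpha$ | $\sigma_\alpha13^j$ | $z^j_\alpha$ |
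| row mark $[r,j]$, $1\le j\le m$ | $-U_r$ | $-\sigma_c13^j-\kappa$ | $-z^j_c-\kappa$ |

The index and the *level* of a mark are

$$\text{index}=n/3+\Lambda\cdot\text{tag}+\text{offset},\qquad\text{level}=\text{tag}+\text{excess}.$$

We call the dummy marks, anchors and variable marks *high*. Their tags lie in $[1.35H,1.65H]$, and the tags of row marks lie in $[-3.1H,-2.9H]$. All offsets are at most $\Lambda/13$ in absolute value. Hence all marks lie in $(n/4,3n/8]$, and any two are less than $6H\Lambda\le n/(k+1)$ apart.

By Lemma 5.1, the level increases with the index. It increases by at least $\delta$ between consecutive marks with the same tag, and by at least 1 between marks with different tags.

Cut $\{1,\dots,n/2\}$ into intervals, called *blocks*, by starting a new block at each mark. Give each index the level of the mark that starts its block, and give level $-4H$ to the *initial block*, which precedes all marks. For $i\le n/2$ define

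$$\xi_i=\frac13+\frac{\text{level of }i}{12H},$$

and extend $\xi$ by $\xi_{n-i}=1-\xi_i$ and $\xi_n=1$. Thus $\xi$ is 0 on the initial block and $1/2$ on the top block. Three coefficients sum to 1 exactly when their levels sum to 0.

A triple of marks, with repetition allowed, *fits* if it is a packing. This happens exactly when its tag sum is negative, or its tag sum is zero and its offset sum is non-positive.

*Copy $j$* consists of the marks $[\alpha,j]$ and $[r,j]$. For a dummy $b$, read $[b,j]$ as $[b]$; this mark belongs to no copy. The *defining triples* of copy $j$ are

$$\{[a,j],[b,j],[r,j]\}\ \text{ for }r\in B_j,\qquad\{[c,j],[r],[r,j]\}\ \text{ for all }r.$$

They fit and have level sum 0. Those that contain an anchor or a dummy mark have index sum exactly $n$.

**Lemma 5.3** *Every fitting triple has level sum at most 0, and $\xi\in S(n)$. If a fitting triple meets some copy and is not a defining triple, then one of the following holds.*

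1. *Its level sum is at most $-1/14$.*
2. *It contains no core or top mark, and its level sum is at most $-\delta\max\{1,h\}$, where $h$ is the largest difference between the numbers of the copies it meets.*

**Proof.** We classify the fitting triples by their number of high marks.

*No high mark.* The tag sum and all excesses are non-positive. If the triple meets a copy, then it contains a row mark, whose excess is at most $-1/14$.

*One high mark.* Suppose that there is also a row mark. The third mark is not the top mark, since $1.35H-3.1H+2H>0$. So the level sum is at most $1.65H-2.9H+H+1\le-1$.

Suppose that there is no row mark. Then the other two marks have zero offset and excess. If the high mark has zero excess, the triple meets no copy and its level sum is its tag sum. Otherwise the high mark has positive offset, so the tag sum is at most $-1$. The level sum is then at most 0 for an anchor, and at most $-1/5$ for a variable mark.

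*At least two high marks.* The third mark must be a row mark, so the tag sum is a multiple of 4. If the tag sum is negative, the level sum is at most $-2$. If it is zero, Lemma 5.2 shows that the triple is

$$\{[a,i],[b,i'],[r,l]\}\quad\text{or}\quad\{[c,i],[r],[r,l]\}.$$

Since $13^{l+1}>12\cdot13^l+1$, it fits only if its variable marks belong to copies numbered at most $l$. The respective level sums are

$$(z_a^i-z_a^l)+(z_b^{i'}-z_b^l)+(A_rz^l-\kappa)\qquad\text{and}\qquad z_c^i-z_c^l.$$

By Lemma 5.1, alternative 2 holds unless the triple is a defining triple.

Finally, in (7) the smaller summand lies in the initial block, so (7) follows from monotonicity. In (8), either one coefficient is 0 and the other two are at most $1/2$, or the marks starting the three blocks fit. Hence $\xi\in S(n)$. □

### 5.3 A point that measures the distance from $\xi$

For $\eta\in S(n)$, put $\Delta=12H(\eta-\xi)$. Let $D_0$ be the maximum of $|\Delta_i|$ over the core blocks and the top block. For $j\ge1$, let $D_j$ be the maximum of $|\Delta_i|$ over the blocks of copy $j$, the anchor blocks, the dummy blocks and the initial block. Define

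$$\Phi(\eta)=D_0+\frac1{m\delta}\sum_{j=1}^mD_j.$$

**Lemma 5.4** *There are a point $t^0\ge0$ and a number $1\le W=O(NM)$ such that $\xi t^0=1$, $lin(n)\cdot t^0\le7/8$, and*

$$\eta t^0\le1-\frac{\Phi(\eta)}{24HW}\quad\text{for all }\eta\in S(n).$$

**Proof.** Call a packing $u$ *tight* if $\xi u=1$. Then $-\Delta u\ge0$ for every $\eta\in S(n)$. Say that a function $\psi$ on $S(n)$ has *cost* at most $W$ if some non-negative combination $\bar u$ of tight packings, of total weight at most $W$, satisfies

$$|\psi(\eta)|\le-\Delta\bar u\quad\text{for all }\eta\in S(n).$$

The cost of a sum or a maximum is at most the sum of the costs. We proceed in four steps.

*Blocks.* For a block $\{i,\dots,i'\}$, the packing $\{i,n-i'\}$ is tight and has $-\Delta u=\Delta_{i'}-\Delta_i$. Since $\eta$ is non-decreasing, the oscillation of $\Delta$ on the block has cost at most 1. As $\Delta_1=\Delta_{n/2}=0$, the same holds for $\max|\Delta_i|$ on the initial block and on the top block.

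*Core marks.* Write $\Delta(T)$ for the entry at the core or top mark with tag $T$. Three such marks with tag sum zero form a tight packing. The triples

$$(0,0,0),\quad(-H,-H,2H),\quad(H/2,H/2,-H),\quad(H/2,-H/2,0)$$

show that $\Delta(\pm H/2)$ has cost $O(1)$. For any core tag $T$, choose $T''=\pm H/2$ so that $T'=-T-T''$ lies in $[-H/2,H/2]$. The triples $(T,T',T'')$ and $(T',T',-2T')$ show that $\Delta(T)-\frac12\Delta(-2T')$ has cost $O(1)$. Here $-2T'$ is again a core tag, and $\Delta$ is bounded. Iterating and summing the geometric series, we find that $\Delta(T)$ has cost $O(1)$, uniformly in $T$.

*Anchors and dummy marks.* Such a mark has an integer level $\ell\in[0,2H]$. Add two core marks with tag sum $-\ell$. The resulting triple has tag sum $-1$, or has tag sum and offset sum zero. It is therefore a tight packing, and the entry of $\Delta$ at the mark has cost $O(1)$.

*Copies.* Fix $j$ and put $g_\alpha=\Delta_{[\alpha,j]}$ for each variable $\alpha$. For $r\in B_j$, subtracting the two defining triples of $r$ shows that $A_rg$ has cost $O(1)$. By statement 3 of Lemma 5.1, $\|g\|_\infty$ has cost $O(N)$. The triples $\{[c,j],[r],[r,j]\}$ give the same bound for $\max_r|\Delta_{[r,j]}|$.

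It follows that $D_j$ has cost $O(N)$ for $j\ge1$, and $D_0$ has cost $O(H)$. Thus $\Phi$ has cost $O(H+N/\delta)=O(NM)$. Let $\bar u$ be a combination that witnesses this, and let $W$ be its weight, increased to 1 if necessary. Let $t^0$ be the average of $\bar u/W$ and the tight packing of two top marks. That packing has size at most $3n/4$, so $t^0$ has the stated properties. □

### 5.4 Denominators of the facets near $\xi$

**Lemma 5.5** *For sufficiently large $k$, every $1/d$-facet $\eta$ with $d\le k$ has $\Phi(\eta)\ge1/100$.*

**Proof.** Suppose that $\Phi(\eta)<1/100$. Then $|\Delta_i|<1/100$ for all $i\le n/2$. Call copy $j$ *clean* if

$$D_i<\delta\,(1+|i-j|)/6\quad\text{for all }i=1,\dots,m.$$

For a given $i$, this condition fails for at most $12D_i/\delta$ values of $j$. So at most $12m/100<m/4$ copies are not clean.

Fix a clean copy $j$. We determine which constraints (7) and (8) involving a block of this copy can be tight at $\eta$.

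*Constraints (8).* If another index lies in the initial block, the level sum under $\xi$ is at most $-4H+2H+1.65H+1\le-1$, so the constraint is not tight at $\eta$. Otherwise the marks of the three blocks fit. In alternative 1 of Lemma 5.3, the three entries of $\Delta$ sum to less than $3/100<1/14$. In alternative 2, they sum to less than $\delta(1+h)/2\le\delta\max\{1,h\}$. Therefore a tight constraint lies over a defining triple of copy $j$. If this triple contains an anchor or a dummy mark, then its marks already sum to $n$, so the three indices are the marks themselves.

*Constraints (7).* Suppose that $\eta_i+\eta_l=\eta_{i+l}$ with $i\le l$. Then $i$ lies in the initial block, so $12H\eta_i<\delta/6$. One of $l$ and $i+l$ lies in a block of copy $j$. At a boundary of this block, $12H\eta$ jumps by more than $\delta-\delta/6-\delta/3=\delta/2$ if the neighboring block has the same tag, since that block belongs to copy $j\pm1$. Otherwise it jumps by more than $1-2/100$.

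As $\eta$ is non-decreasing, $l$ and $i+l$ must lie in the same block. Hence $i\le n/(k+1)$, and validity gives $\eta_i\le1/(k+1)$. Since $d\le k$, this means $\eta_i=0$.

*The coefficients on a clean copy.* Put

$$\theta_r=\kappa+\Delta_{[r]}-\Delta_{[b]},$$

where the last term is present only if $b$ is a dummy. These numbers do not depend on $j$. Let $\hat z$ solve $A_r\hat z=\theta_r$ for $r\in B_j$. Modify $\eta$ only on the blocks of copy $j$ and on the complementary indices, so that the new vector $\hat\eta$ satisfies the equations in (6) and

$$12H\hat\eta_i-4H=\begin{cases}T_\alpha+\hat z_\alpha&\text{on the block of }[\alpha,j],\\ -U_r-\hat z_c-\kappa-\Delta_{[r]}&\text{on the block of }[r,j].\end{cases}$$

Then $\hat\eta$ is constant on each of these blocks, and it sums to 1 on every defining triple of copy $j$. By the analysis above, every constraint that is tight at $\eta$ holds with equality at $\hat\eta$. An extreme point is the only solution of its tight constraints, so $\hat\eta=\eta$.

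*Divisibility.* Fewer than $m/4=|\mathcal P|/2$ copies are not clean. So for at least half of the primes $p\in\mathcal P$, the copies $j_1$ and $j_2$ of $z(p,1)$ and $z(p,2)$ are both clean. For these primes, statement 4 of Lemma 5.1 gives

$$12H\big(\eta_{[y,j_2]}-\eta_{[y,j_1]}\big)=M\nu/p.\tag{17}$$

The left side is within $2/100$ of its value under $\xi$, which is $M/p>1/7$. Hence $0<\nu<2$.

Every $12H\eta_i$ is a multiple of $1/d$, also when $\eta_i=1/2$. Anchors and dummy marks have integer levels, so every $\theta_r$, and hence $\nu$, is a multiple of $1/d$. Thus $d\nu$ is a positive integer below $2k$. By (17), $p$ divides $Md\nu$, and so $p$ divides $d\nu$. Therefore

$$2k>(5M)^{|\mathcal P|/2}=e^{(1+o(1))M}\ge k^{2-o(1)},$$

which is false for large $k$. □

### 5.5 The gap of the facets

**Theorem 5.6** *There are a constant $C_1>0$ and a function $n_0(k)=k^{1+o(1)}$ such that, for all sufficiently large $k$ and every multiple $n\ge n_0(k)$ of 6,*

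$$\operatorname{gap}(F_k(n))\ge1+\frac{C_1}{\log k\,(\log\log k)^3}.$$

**Proof.** Let $\varepsilon=1/(2400HW)$. By Lemmas 5.4 and 5.5, every $1/d$-facet $\eta$ with $d\le k$ has $\eta t^0\le1-\varepsilon$. Since $lin(n)\cdot t^0\le7/8$, we can raise the first entry of $t^0/(1-\varepsilon)$ until the knapsack equation holds. The resulting point $t$ lies in $F_k(n)$.

For the objective $v=\xi$, the integer optimum is 1, whereas $\xi t=1/(1-\varepsilon)>1+\varepsilon$. Finally,

$$1/\varepsilon=O(N^3M)=O\big(\log k\,(\log\log k)^3\big).\qquad\square$$

## 6 Remarks

**Sub-problems.** The point $t$ of Theorem 5.6 has $O(mN+H)=O(\log k)$ non-zero entries. The lower bound therefore also holds for the projections of the facets on a knapsack sub-problem with $O(\log k)$ variables. Apart from the index 1, the support of $t$ lies above $n/4$, so $\sum_{i>1}t_i<4$. By (9), $t$ violates a valid $1/k'$-inequality for every $k'\ge4/\varepsilon$. Thus one and the same point satisfies all facets with denominator at most $k$ and violates a valid inequality with denominator $(\log k)^{1+o(1)}$.

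**Pooling the denominators.** Using the valid $1/d$-inequalities for all $d\le k$ does not change the order in (4). Let $h=\lceil\sqrt k\rceil+1$, $a>h$ and $n=2ha+h$. Take $t$ supported on $\{a,a+1\}$ with $t_a=h/2$ and $lin(n)\cdot t=1$. Then $t_{a+1}<3h/2$, and $t_{a+1}\to3h/2$ as $a\to\infty$.

A valid $1/d$-inequality $\eta$ has $\eta_a\le1/(2h)$ and $\eta_{a+1}\le1/(2h-1)$. If $\eta_a=\eta_{a+1}$, then $\eta t\le1$. Otherwise $\eta_a\le\eta_{a+1}-1/k$, and

$$\eta t\le\frac{2h}{2h-1}-\frac h{2k}\le1.$$

The objective $(h-1)t_a+ht_{a+1}$ has integer optimum $2h^2-h$, and its value at $t$ tends to $2h^2-h/2$. So the worst case gap is at least $1+1/(4h-2)$.

**The $1/n$-facets.** Deleting a single $1/k$-facet from the description of $P(K(n))$ leaves a relaxation contained in $F_{k-1}(n)$. By Theorem 4.2, its gap tends to 1 as $k\to\infty$. This applies to the $1/n$-facets of Aráoz et al. [2] with $\xi_i=0$ for $i<q$ and $\xi_i=i/n$ for $q\le i\le n-q$, where $1<q\le n/4$. They are given the bound $1+q/n$ in [4] and are judged there likely to be strong. In the worst case sense they are asymptotically weak, uniformly in $q$.

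## 7 Conclusion

To guarantee a gap of $1+\varepsilon$ for every master knapsack problem, valid inequalities need denominators of order $\varepsilon^{-2}$, and facets need denominators of size $\exp(\varepsilon^{-1+o(1)})$. Both sizes are also sufficient. The bounds for facets are asymptotic and concern the worst objective, so they do not conflict with the shooting experiments for $k$ dividing 6 or 8. The correct power of $\log\log k$ in (5) remains open.
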